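# A Short Analysis of a Universal Scheme for Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Farias, Moallemi, Van Roy and Weissman showed that a depth-limited Lempel-Ziv controller almost surely attains the optimal average cost in a Markov environment of unknown kernel and unknown order. We give a short, complete proof. Its one probabilistic ingredient compares the number of visits to each context with the sum of the conditional probabilities of those visits. The original rate condition on exploration is not needed. A separate argument shows that the depth limit can also be removed.**

## I. Introduction

A controller that does not know how long its environment remembers must learn what to condition on while it learns how to act. Farias, Moallemi, Van Roy and Weissman [1] addressed this problem by running dynamic programming on a Lempel-Ziv tree [2]. Our purpose is to simplify the proof that their scheme is asymptotically optimal. We first recall the model.

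Observations $X_t$ and actions $A_t$ lie in finite sets $\mathbb X$ and $\mathbb A$. Put $b=|\mathbb X||\mathbb A|$ and exclude the trivial case $b=1$. The *state* at time $t$ is $S_t=(X_{t-K+1}^t,A_{t-K+1}^{t-1})$, with an arbitrary history before time 1. Given everything up to and including $A_t$, the observation $X_{t+1}$ has law $P(\cdot|S_t,A_t)$. The controller knows neither $P$ nor $K$, and it pays $g(X_t)\in[0,g_{\max}]$ at time $t$. It explores with probability $\gamma_j$ at a context that it has seen $j$ times. The standing assumptions of [1] are these.

*Assumption 1:* Exactly one stationary policy $\mu^*$ minimizes the long-run average cost.

*Assumption 2:* All transition probabilities are at least some $p>0$.

*Assumption 3:* $\gamma_j\downarrow0$ and $\sum_j\gamma_j=\infty$.

The main result of [1], Theorems 2 and 3 there, also assumes that
$$\gamma_j\le a_1/(\log j)^{1+a_2}\quad\text{for some }a_1,a_2>0.\tag{1}$$
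It states that, under Algorithm 2 of that paper, the fraction of non-optimal actions tends to zero and the average cost tends to the optimum, both almost surely. We prove both conclusions for the same algorithm, without (1).

The proof described in [1] has five parts:

1. A look-ahead lemma fixes a horizon and an accuracy that make greedy actions optimal.
2. The second Borel-Cantelli lemma shows that all contexts recur.
3. Sanov's theorem, union bounds and the first Borel-Cantelli lemma control the estimates outside the first $K$ and last $O(\log d)$ levels of a tree of depth $d$.
4. The frequency of mistakes is bounded under (1).
5. The cost is obtained from ergodicity and ever longer intervals of optimal play.

Most details are deferred to an online appendix, which we could not consult, so our comparison is with the account in [1]. The journal version [3] treats a different algorithm, whose exploration probability depends on time rather than on visit counts. It keeps the look-ahead lemma and must also pass from accuracy along the trajectory to accuracy on subtrees. We know of no other proof of the theorem of [1].

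Here a single inequality, Lemma 1, gives recurrence, accuracy of the estimates and convergence of time averages. It gives accuracy because the accumulated conditional probabilities of sibling contexts are exactly proportional to the true kernel, however the actions were chosen. We therefore need not extract independent samples or bound their large deviations. A limit superior replaces the look-ahead constants. Finally, we never need a long interval without mistakes, and neither (1) nor an ergodic theorem enters.

Several ingredients are borrowed. The count (5), the induction in Lemma 2 and the contraction estimate (9) come from [1], [3]. Lemma 1 is Freedman's exponential supermartingale argument [4], combined with the standard device of a weighted mixture. Related martingale bounds are used for context trees in [5], [6]. The use of martingales to pass from convergence of a control to convergence of its cost goes back to Mandl [7], and we combine it with Krylov-Bogolyubov averaging.

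Sections II and III recall the solution for a known kernel and the algorithm. Section IV contains the whole proof. Section V, which that proof does not use, treats the algorithm without a depth limit, and Section VI lists some open questions.

## II. Classical Solution

Write $sax$ for the state that follows $s$ after action $a$ and observation $x$, and $g(s)$ for the cost of the last observation in $s$. For $\alpha\in(0,1)$, the discounted value function solves
$$J^*(s)=g(s)+\alpha\min_aQ^*(s,a),\qquad Q^*(s,a)=\sum_xP(x|s,a)J^*(sax).\tag{2}$$
Both functions take values in $[0,B]$, where $B=g_{\max}/(1-\alpha)$.

For $\alpha$ close enough to 1, every stationary policy that minimizes $Q^*$ has the least average cost among all policies, from every initial state [8], [9]. As in [1], we fix such an $\alpha$. Two consequences will be used.

**(C1)** There is $\Delta>0$ such that, for each $s$, any function uniformly within $\Delta$ of $Q^*(s,\cdot)$ is minimized only at $\mu^*(s)$.

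Indeed, Assumption 1 makes $\mu^*(s)$ the only minimizer of $Q^*(s,\cdot)$, and there are finitely many states and actions.

**(C2)** Let $\Pi$ be the transition matrix of the state under $\mu^*$. Then $g_k=\frac1k\sum_{i=0}^{k-1}\Pi^ig$ converges to a constant $\lambda^*$, the optimal average cost.

The limit of $g_k(s)$ exists for any finite chain, and here it is the optimal average cost from $s$. It does not depend on $s$, because a controller can reach any prescribed state in $K$ steps with probability at least $p^K$, and hence in finite expected time.

## III. The Universal Scheme

A *context* of length $|v|=\ell$ is a string $v=x_1a_1\cdots a_{\ell-1}x_\ell$. Its $b$ *children* are the strings $vax$, and there are at most $b^\ell$ contexts of length $\ell$. Put $g(v)=g(x_\ell)$. A context with $|v|\ge K$ ends in a state, and $P(\cdot|v,a)$, $J^*(v)$ and $Q^*(v,a)$ refer to that state.

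Algorithm 2 of [1] divides time into *phrases*. Let $V_t$ be the context running from the start of the current phrase through $X_t$, and let $N(v)$ count the completed phrases with prefix $v$. The algorithm keeps a depth $d$, initially 1, and estimates $\hat P$ and $\hat J$, initially uniform and zero. Put
$$\hat Q(v,a)=\sum_x\hat P(x|v,a)\hat J(vax).$$
After observing $X_t$, the algorithm acts as follows.

1. If $N(V_t)>0$ and $|V_t|\le d$, the phrase continues. With probability $\gamma_{N(V_t)}$ the action is uniformly random. Otherwise it is *greedy*, meaning that it minimizes $\hat Q(V_t,\cdot)$.
2. In all other cases the action is uniformly random, the phrase ends, and the counts are updated. If every context of length $d$ now has a positive count, the estimates are recomputed up to that length and $d$ increases by one.

Call the period with depth $d$ *stage $d$*, and let $N_d$ denote the counts at its start. The estimates used throughout that stage are
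$$\hat P(x|v,a)=\frac{N_d(vax)+1}{\sum_{x'}\big(N_d(vax')+1\big)},\qquad |v|\le d-2,\tag{3}$$
$$\hat J(v)=g(v)+\alpha\min_a\hat Q(v,a),\qquad |v|\le d-1.\tag{4}$$
Longer contexts retain their initial values. In particular, $\hat J$ and $\hat Q$ lie in $[0,B]$.

When stage $d$ starts, all contexts of length $d-1$ have been visited, each in a different phrase. Thus the phrases of stage $d$ have length $d$ or $d+1$, and counting the extensions of $v$ gives
$$N_d(v)\ge b^{\,d-1-|v|},\qquad |v|\le d-1.\tag{5}$$
Also, the first visit to a context ends a phrase. A phrase of length $\ell$ is therefore preceded by phrases of lengths $1,\dots,\ell-1$, so the phrase in progress at time $T$ has length $O(\sqrt T)$.

## IV. Analysis

Let $\mathcal G_t$ be the history through $X_t$, before $A_t$ is chosen. The only limit theorem of probability used in this section is that a nonnegative supermartingale is almost surely bounded.

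*Lemma 1:* Let $Y_t$ be a $\mathcal G_t$-adapted process with values in a countable set. Suppose that its elements have lengths $|y|\ge1$ with $\sum_yr^{-|y|}<\infty$ for some $r>1$. Put
$$n_T(y)=\sum_{t=1}^T\mathrm I\{Y_t=y\},\qquad m_T(y)=\sum_{t=1}^T\Pr(Y_t=y\,|\,\mathcal G_{t-1}).$$
Almost surely, for every $\epsilon>0$ there is a finite random $C$ such that
$$|n_T(y)-m_T(y)|\le\epsilon\,m_T(y)+C|y|\qquad\text{for all }y,T.\tag{6}$$

*Proof:* It suffices to treat each rational $\epsilon\in(0,1]$. If $z=\pm\epsilon$ and $I$ is an indicator with conditional mean $u$, then $e^{zI}$ has conditional mean $1+u(e^z-1)\le\exp(uz+u\epsilon^2)$. Hence
$$W_T=\sum_y\sum_{z=\pm\epsilon}r^{-|y|}\exp\Big(z\big(n_T(y)-m_T(y)\big)-\epsilon^2m_T(y)\Big)$$
is a nonnegative supermartingale with $W_0<\infty$. So $W=\sup_TW_T$ is almost surely finite. Each summand is at most $W$, and taking logarithms gives
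$$\epsilon\,|n_T(y)-m_T(y)|\le\epsilon^2m_T(y)+|y|\log r+\log W.\qquad∎$$

If $Y_t$ takes values in a finite set of reals, then (6) and $m_T(y)\le T$ give the familiar law
$$\frac1T\sum_{t=1}^T\big(Y_t-\mathbb E[Y_t|\mathcal G_{t-1}]\big)\to0\quad\text{almost surely.}\tag{7}$$

From now on, $n_T$ and $m_T$ refer to $Y_t=V_t$, with $r=2b$, and we work on a sample path satisfying (6). At the end of a phrase, $n_T=N$. Let $\pi_t(v,a)$ be the probability, given $\mathcal G_t$, that $V_t=v$ and the phrase continues with action $a$. Then
$$m_T(vax)=P(x|v,a)\sum_{t<T}\pi_t(v,a),\qquad |v|\ge K.\tag{8}$$
The last sum carries all the dependence on the controller, and it does not involve $x$.

*Lemma 2:* Almost surely, every stage ends.

*Proof:* Suppose that stage $d$ lasts forever. We show by induction on length that every context of length at most $d$ is visited infinitely often, which contradicts the rule for ending a stage. By (6) with $\epsilon=1/2$, it is enough to show that $m_T$ diverges at the context.

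Each of the infinitely many phrases adds at least $p$ to $m_T(x)$, which settles length 1. Suppose that $|v|<d$ and $v$ is visited infinitely often. For every large $j$, the visit with $N(v)=j$ adds at least $p\gamma_j/|\mathbb A|$ to $m_T(vax)$. These terms have an infinite sum. ∎

For $|v|\ge K$, put $D(v)=\max_a|\hat Q(v,a)-Q^*(v,a)|$, and write $D_d(v)$ for its value in stage $d$.

*Lemma 3:* Almost surely, for every $\theta\in(0,1)$,
$$L(\theta):=\limsup_{d\to\infty}\ \max_{K\le|v|\le\theta d}D_d(v)=0.$$

*Proof:* Let $w=vax$ with $K\le|v|\le\theta d$, and let $T$ be the last time of stage $d-1$. All $o(1)$ terms below are uniform in $w$ as $d\to\infty$. For large $d$ we have $|w|\le d-1$, and $N_d(w)\ge b^{(1-\theta)d-2}$ by (5). Dividing (6) by $N_d(w)$ gives
$$\Big|1-\frac{m_T(w)}{N_d(w)}\Big|\le\epsilon\,\frac{m_T(w)}{N_d(w)}+o(1).$$
Since $\epsilon$ is arbitrary, $N_d(w)+1=(1+o(1))\,m_T(w)$. Substitute this into (3). The sum in (8) cancels, leaving
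$$\hat P(x|v,a)=P(x|v,a)+o(1).$$

Next, write $\hat Q-Q^*=\sum_x(\hat P-P)\hat J+\sum_xP\,(\hat J-J^*)$. Subtracting (2) from (4) shows that $|\hat J-J^*|\le\alpha D$ at each child of $v$. Therefore
$$D(v)\le\max_a\Big[B\,\|\hat P(\cdot|v,a)-P(\cdot|v,a)\|_1+\alpha\sum_xP(x|v,a)D(vax)\Big].\tag{9}$$
If $\theta<\theta'<1$, these children have length at most $\theta'd$ for large $d$, so $L(\theta)\le\alpha L(\theta')$. Thus $\sup L\le\alpha\sup L$. Since $0\le L\le B$, it follows that $L=0$. ∎

*Theorem 1:* Under Assumptions 1–3, Algorithm 2 of [1] satisfies, almost surely,
$$\frac1T\sum_{t=1}^T\mathrm I\{A_t\ne\mu^*(S_t)\}\to0.$$

*Proof:* Put $q_t=\Pr(A_t\ne\mu^*(S_t)\,|\,\mathcal G_t)$ and fix $\theta\in(0,1)$. Let $d$ be large, and let $t$ be a time in stage $d$ with $K\le|V_t|\le\theta d$. The greedy action is $\mu^*(S_t)$ by Lemma 3 and (C1), and $N(V_t)\ge d$ by (5). Hence $q_t\le\gamma_d$. The mean of $q_t$ over any phrase of stage $d$ is therefore at most
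$$\gamma_d+(1-\theta)+(K+1)/d.$$
Since $d\to\infty$ by Lemma 2 and $\theta$ is arbitrary, the means over successive phrases tend to zero. The unfinished phrase at time $T$ has length $O(\sqrt T)$, so
$$\frac1T\sum_{t=1}^Tq_t\to0.\tag{10}$$
Now apply (7) to $Y_{t+1}=\mathrm I\{A_t\ne\mu^*(S_t)\}$. ∎

*Theorem 2:* Under Assumptions 1–3, Algorithm 2 of [1] satisfies, almost surely,
$$\frac1T\sum_{t=1}^Tg(X_t)\to\lambda^*.$$

*Proof:* For any real function $f$ of the state,
$$\big|\mathbb E[f(S_{t+1})|\mathcal G_t]-\Pi f(S_t)\big|\le2\|f\|_\infty\,q_t.$$
By (7) and (10), the time averages of $f(S_t)$ and $\Pi f(S_t)$ almost surely differ by $o(1)$. Taking $f=g,\Pi g,\Pi^2g,\dots$ shows that the same is true of $g$ and each $\Pi^ig$, and hence of $g$ and each $g_k$. Consequently
$$\limsup_{T\to\infty}\Big|\frac1T\sum_{t=1}^Tg(X_t)-\lambda^*\Big|\le\|g_k-\lambda^*\|_\infty$$
for every $k$. The right side tends to zero by (C2). ∎

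The same argument with $q_t=0$ shows that $\lambda^*$ is the almost sure average cost of $\mu^*$, which is its definition in [1]. This completes the proof of the main result of [1].

## V. Unlimited Context Length

Algorithm 1 of [1] has no depth limit and refreshes its estimates after every phrase. Thus (3) holds at every context with the current counts, and (4) holds wherever $N(v)>0$, with $\hat J=0$ elsewhere. For this algorithm, [1] proves that mistakes become rare at each fixed context and leaves asymptotic optimality open. The answer in [3] changes the exploration rule. We show that the original rule suffices.

In this section we assume only (C1), (C2) and Assumption 3, so $P$ may have zeros. The bound (5) is no longer available. We replace it with two classical devices: drawing the randomness in advance, and the Peierls path count from percolation.

Give each context $v$ with $|v|\ge K$ a *tape*, all entries of all tapes being independent. The tape holds instructions $I_1,I_2,\dots$, where $I_j$ names each action with probability $\gamma_j/|\mathbb A|$ and otherwise says "greedy". For each $a$, it also holds a sequence of samples from $P(\cdot|v,a)$.

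On the visit with $N(v)=j\ge1$, the algorithm obeys $I_j$, and the next observation is the first unread sample for the chosen action. All other randomness is drawn separately. This produces the correct law for the process. Unread entries are not part of $\mathcal G_t$.

*Lemma 4:* There are an integer $H\ge1$ and almost surely finite variables $R(v)$, $|v|\ge K$, with the following properties.

1. The greedy action at $v$ is optimal whenever $N(v)\ge R(v)$.
2. $R(v)$ is determined by the tapes of $v$ and its extensions of length less than $|v|+H$.
3. The law of $R(v)$ depends only on the state in which $v$ ends.

*Proof:* Choose $\delta>0$ and $H$ with $B\delta/(1-\alpha)+\alpha^HB\le\Delta$. Fix $v$ and $k\ge1$. By the strong law, there is a least $h$ such that, for every $a$, each initial segment of at least $h$ samples has two properties. It gives an estimate (3) within $\delta$ of $P(\cdot|v,a)$ in $\ell_1$, and it contains at least $k$ copies of every $x$ with $P(x|v,a)>0$.

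Let $F_v(k)$ be the least $j\ge1$ such that $I_1,\dots,I_{j-1}$ name every action at least $h$ times. It is finite by Assumption 3 and the second Borel-Cantelli lemma. Once $N(v)\ge F_v(k)$, the transition estimates at $v$ are $\delta$-accurate and every child of positive probability has count at least $k$, whatever the greedy steps did.

Define $R_0(v)=1$ and $R_{i+1}(v)=F_v\big(\max_{a,x}R_i(vax)\big)$. Inequality (9) needs (4) only at children of positive probability. Starting from $D\le B$, it therefore gives by induction
$$N(v)\ge R_i(v)\quad\Longrightarrow\quad D(v)\le\frac{B\delta}{1-\alpha}+\alpha^iB.$$
Take $R=R_H$. Property 1 follows from (C1), and the other two follow from the construction. ∎

*Theorem 3:* Under (C1), (C2) and Assumption 3, the conclusions of Theorems 1 and 2 hold for Algorithm 1 of [1].

*Proof:* Both conclusions were deduced from (7), (10) and (C2), so it suffices to prove (10). Fix a rational $\epsilon>0$ and choose $\eta\in(0,1)$ with $2b\eta^{\epsilon/H}<1$. The variables $R(v)$ have only finitely many different laws. Hence there is $k$ with $\gamma_k\le\epsilon$ and $\Pr(R(v)>k)\le\eta$ for all $v$. Call $v$ *slow* if $|v|\ge K$ and $R(v)>k$.

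If a context of length $\ell$ has at least $\epsilon\ell$ slow prefixes, then at least $\epsilon\ell/H$ of them have lengths congruent modulo $H$. Prefixes with congruent lengths are slow independently, since they involve disjoint sets of tapes. There are at most $b^\ell$ contexts of length $\ell$, each with $2^\ell$ sets of prefixes. So the probability that such a context exists is at most $(2b\eta^{\epsilon/H})^\ell$. This is summable in $\ell$. Almost surely, then, every sufficiently long context has a fraction less than $\epsilon$ of slow prefixes.

Counts strictly decrease along a phrase, because the first visit to a context reaches none of its children. Thus all but the last $k$ contexts of a phrase have count at least $k$. At those of them that have length at least $K$ and are not slow, Lemma 4 gives $q_t\le\gamma_k\le\epsilon$. The mean of $q_t$ over a phrase of large length $\ell$ is therefore at most $2\epsilon+(K+k)/\ell$.

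The phrases are distinct, so their lengths tend to infinity. As $\epsilon$ is arbitrary, the means over successive phrases tend to zero. The unfinished phrase again has length $O(\sqrt T)$, and (10) follows. ∎

## VI. Future Directions

Both schemes of [1] are asymptotically optimal under every exploration schedule that decreases to zero and has a divergent sum. Our arguments leave two questions open.

1. Which schedule gives the fastest convergence? Lemma 1 is quantitative, but the limits in Lemma 3 and Theorem 2 discard that information.
2. Does optimality persist when the memory of the environment fades but is infinite? Identity (8) would then hold only approximately.
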